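\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[algoruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\ones}{{\bf 1}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bw}{{\bm w}}
\newcommand{\be}{{\bm e}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\EE}{\mathbb E}
\newcommand{\ur}{\epsilon_{\rm M}}

\title{Component-wise conditioning of functions of an M-matrix and accurate computation of its exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The functions of an M-matrix that are determined to high component-wise relative accuracy by a triplet representation are characterized. Let $f$ be holomorphic in the right half plane and real on the positive axis. It is shown that $f$ is uniformly well conditioned on the nonsingular M-matrices of each size if and only if, up to sign, $f$ is completely monotone or a Bernstein function, and $f$ and each of its derivatives have bounded scalar condition numbers. The proof rests on a comparison theorem: if the rates of two $n\times n$ M-matrices agree within a factor $e^{\varepsilon}$, then $e^{-t\wt A}\le e^{10n^2\varepsilon}\exp(-te^{-(2n-1)\varepsilon}A)$ for all $t\ge0$, where $2n-1$ is optimal. Hence a transition probability $p$ of a finite Markov chain has condition number $O(n^2(1+\log(1/p)))$, whatever the stiffness. A cancellation-free algorithm for $e^{-tA}$ is analyzed. If the machine precision is small enough in terms of $n$ and $\log(1/p)$, and there is no underflow or overflow, its cost and its relative error are bounded independently of $\|tA\|$.
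\end{abstract}

\section{Introduction}\label{sec:intro}

M-matrices, that is, matrices $A=\alpha I-B$ with $B\ge0$ and $\alpha\ge\rho(B)$, include graph Laplacians and, up to sign, the generators of finite Markov chains. In these models the diagonal of $A$ is not part of the data. One is given a \emph{triplet representation} $(P,\bu,\bv)$, where $P\ge0$ has zero diagonal and contains the off-diagonal entries of $-A$, while $\bu>0$ and $\bv=A\bu\ge0$. We call the entries of $P$ and $\bv$ the \emph{rates}. Two triplets with the same $\bu$ are \emph{$\varepsilon$-close} if
\[
e^{-\varepsilon}P\le \wt P\le e^{\varepsilon}P,\qquad e^{-\varepsilon}\bv\le\wt\bv\le e^{\varepsilon}\bv .
\]
Inequalities and absolute values of matrices are always meant component-wise.

If $A$ and $\wt A$ are nonsingular with $\varepsilon$-close triplets, then $\wt A^{-1}\le e^{(2n-1)\varepsilon}A^{-1}$, however large the condition number of $A$ is. Similar bounds hold for the smallest eigenvalue and for the stationary distribution of a Markov chain \cite{oc93,axy2}, and the GTH algorithm delivers the corresponding accuracy \cite{gth,axy1}. An up-to-date account is in \cite{toolbox}.

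Bini, Iannazzo, Meini and Meng \cite{bimm,bimm2} have taken this approach to a nonrational matrix function. They compute $A^{1/2}$ from a triplet without cancellation, observe full accuracy in every entry, and propose the $p$th root as a further case. Their work raises a general question: \emph{for which functions $f$ does a triplet of $A$ determine every entry of $f(A)$ to high relative accuracy?}

Combinations of resolvents with coefficients of one sign inherit the bound for the inverse, but this argument misses the exponential. The entrywise theory for $e^{-tA}$ is due to Xue and Ye \cite{xy08}, with algorithms in \cite{xy13,sgx}; see also \cite[Section 2.2]{np}. Its condition number grows linearly with $t\max_ia_{ii}$. This cannot be avoided when the diagonal is perturbed independently of the other entries, and it makes the bounds uninformative for very stiff chains.

In this paper, we answer the question above and remove the dependence on stiffness. The starting point is that any perturbation of the rates is dominated by a change of the time scale. For $\varepsilon$-close triplets of size $n$, and for all $\varepsilon,t\ge0$, we prove that
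\begin{equation}\label{eq:main}
e^{-10n^2\varepsilon}\exp\bigl(-te^{(2n-1)\varepsilon}A\bigr)\le e^{-t\wt A}\le e^{10n^2\varepsilon}\exp\bigl(-te^{-(2n-1)\varepsilon}A\bigr).
\end{equation}
No symmetry, irreducibility or nonsingularity is assumed. The constant $2n-1$ is optimal and, with this constant, so is the order $n^2$. It follows that, for $\bu=\ones$, an entry $p>0$ of $e^{-tA}$ has relative condition number at most $14n^2(3+\log(1/p))$.

Next, let $f$ be holomorphic in the open right half plane and real on $(0,\infty)$. Let $\kappa_n(f)$ be the worst component-wise condition number of $f(A)$, with respect to the rates, over all nonsingular M-matrices of size $n$. We prove that $\kappa_n(f)$ is finite for every $n$ if and only if $\pm f$ is completely monotone or a Bernstein function and all the numbers
\[
\sigma_k(f)=\sup_{z>0}\,\bigl|zf^{(k+1)}(z)/f^{(k)}(z)\bigr|,\qquad k=0,1,\ldots,
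\]
are finite. For completely monotone and Bernstein functions,
\[
\sigma_{n-1}(f)\le\kappa_n(f)\le54n^2\bigl(1+\sigma_{n-1}(f)\bigr).
\]
Thus one scalar derivative decides the conditioning on all matrices of size $n$. These two classes are known from the study of the sign pattern of $f(A)$ \cite{varga,bcn}. We are not aware of an earlier characterization of its conditioning.

Finally, we analyze a cancellation-free algorithm for $e^{-tA}$, formed by one GTH inversion and $k=\lceil2\log_2(1/\ur)\rceil$ squarings of a stochastic matrix, where $\ur$ is the machine precision. For $\bu=\ones$, it computes an entry $p$ with relative error $O(n^8k^2(1+\log(1/p))\ur)$, provided that there is no underflow or overflow and that $n^{12}k^4(1+\log(1/p))\ur$ is below an absolute constant. The usual analysis of cancellation-free doubling iterations only gives an error that doubles at each step; see \cite{np} and \cite[Section 5]{bimm}. For this algorithm we prove that the growth is polynomial in the number of steps.

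Section \ref{sec:prel} collects notation and some inequalities for the entries of $e^{-tA}$. They derive from the steepest increase property of phase-type densities \cite{oc99,yao}, which is our main external tool. The comparison \eqref{eq:main} is proved in Section \ref{sec:exp}, and the characterization in Section \ref{sec:fun}. The algorithm is described in Section \ref{sec:alg} and analyzed in Section \ref{sec:err}. Section \ref{sec:conc} lists some open issues.

\section{Preliminaries}\label{sec:prel}

\subsection{Triplets and their perturbations}

Let $\Delta=\diag(\bu)$. The matrix $\Delta^{-1}A\Delta$ has the triplet $(\Delta^{-1}P\Delta,\ones,\Delta^{-1}\bv)$. This similarity preserves $\varepsilon$-closeness and relative errors, so \emph{in all proofs we take $\bu=\ones$}. Then $a_{ii}=v_i+\sum_jp_{ij}$ and $e^{-tA}$ is substochastic. A perturbation of $\bu$ within a factor $e^{\varepsilon}$ is covered as well, since the scaled triplets are then $3\varepsilon$-close and undoing the scaling costs a factor $e^{2\varepsilon}$.

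A \emph{direction} is a choice of a number $\delta_\theta\in[-1,1]$ for each rate $\theta$. The associated derivative is
\[
D=\sum_\theta\delta_\theta\,\theta\frac{\partial}{\partial\theta}=\sum_{k=1}^nD_k ,
\]
where $D_k$ contains the terms of the rates $v_k,p_{k1},\ldots,p_{kn}$ of row $k$. Two $\varepsilon$-close triplets are joined by a path with rates $\theta e^{s\delta_\theta}$, $0\le s\le\varepsilon$, along which $d/ds=D$. Nonsingularity depends only on the zero pattern of the triplet, so it is preserved along this path.

\subsection{Entries of the exponential}

The following result was conjectured by O'Cinneide \cite{oc99} and proved in full generality by Yao \cite{yao}; see also \cite{hhht}.

\begin{theorem}[Steepest increase]\label{thm:yao}
Let $B$ be a nonsingular M-matrix of size $d$ with $B\ones\ge0$, and let $\bm\alpha$ be a probability vector. Then the phase-type density $\bm\alpha^\top e^{-tB}B\ones$, divided by $t^{d-1}$, is nonincreasing for $t>0$.
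\end{theorem}

We use it in the following form, valid for every M-matrix $B$ of size $d$:
\begin{equation}\label{eq:yao}
\bigl((d-1)I+tB\bigr)e^{-tB}\ge0,\qquad t\ge0.
\end{equation}
Indeed, if $B$ is irreducible and nonsingular, then $\bw=B^{-1}\be_j>0$, and the density associated with $\diag(\bw)^{-1}B\diag(\bw)$ and $\bm\alpha=\be_i$ is $(e^{-tB})_{ij}/w_i$. The general case follows by continuity.

Let $\cK_d$ be the cone of nonnegative linear combinations of functions $t\mapsto(e^{-tB})_{ij}$, where $B$ ranges over the M-matrices of size at most $d$. A nonzero element of $\cK_d$ is positive for $t>0$. We write $y_1*y_2$ for the convolution on $[0,t]$.

\begin{lemma}\label{lem:cone}
Let $y\in\cK_d$ and $t>0$.
\begin{itemize}
\item[(a)] $ty'(t)\le(d-1)y(t)$.
\item[(b)] If $y_2\in\cK_{d'}$, then $y*y_2\in\cK_{d+d'}$.
\item[(c)] If $0<r<t$, then $y(t)\ge y(r)+(t-r)\bigl(y'(r)-2d\,y(r)/r\bigr)$.
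\item[(d)] If $\Lambda\ge0$ and $y\bigl(\frac{d}{d+1}t\bigr)\le e^\Lambda y(t)$, then $-ty'(t)\le6(d+1)(2+\Lambda)y(t)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is \eqref{eq:yao}. For (b), the convolution of $(e^{-tB_1})_{ik}$ and $(e^{-tB_2})_{lj}$ is an entry of $e^{-tB}$ with
$B=\left[\begin{smallmatrix}B_1&-\be_k\be_l^\top\\0&B_2\end{smallmatrix}\right]$.

For the other parts, fix $r>0$ and an integer $m\ge1$, and set $h=r/(m+1)$ and $\lambda=d/h$. We claim that
\[
W(t)=\bigl(e^{-\lambda t}y(t)\bigr)^{1/m}\quad\hbox{is convex on }[r,\infty).
\]
By \eqref{eq:yao}, for $t\ge r$ and any M-matrix $B$ of size at most $d$,
\[
(\lambda I+B)^{m+1}e^{-tB}=\bigl((\lambda I+B)e^{-hB}\bigr)^{m+1}e^{-(t-r)B}\ge0.
\]
Hence $g=(-d/dt)^{m+1}(e^{-\lambda t}y)$ is nonnegative on $[r,\infty)$. Since $e^{-\lambda t}y$ and its derivatives decay exponentially, Taylor's formula gives Williamson's representation \cite{will}
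\[
W(t)^m=\frac1{m!}\int_r^\infty\max(s-t,0)^m\,g(s)\,ds .
\]
The claim follows from Minkowski's inequality.

For $m=1$ we have $\lambda=2d/r$. The tangent inequality for $W$ at $r$, together with $y(t)\ge e^{-\lambda(t-r)}y(t)$, gives (c).

For (d), assume $y\ne0$ and put $\eta=-ty'(t)/y(t)$, $r=td/(d+1)$ and $m=\lceil1+\Lambda\rceil$. Then $\lambda(t-r)=m+1$, and the tangent inequality at $t$ gives
\[
2+\frac{\eta}{m(d+1)}\le\frac{W(r)}{W(t)}\le e^{(m+1+\Lambda)/m}\le e^2 .
\]
Since $e^2-2<6$ and $m\le2+\Lambda$, this proves (d).
\end{proof}

\section{Properties of the exponential of an M-matrix}\label{sec:exp}

Fix $i,j$, and set $x(t)=(e^{-tA})_{ij}$. Let $y_k$ be the convolution of $(e^{-tA})_{ik}$ and $(e^{-tA})_{kj}$. By the semigroup property,
\begin{equation}\label{eq:sumy}
\sum_{k=1}^ny_k(t)=t\,x(t).
\end{equation}
We first perturb a single row. In probabilistic terms, this changes the rates at which the chain starts its excursions from state $k$. The next lemma says that the effect is essentially a change in the time spent in these excursions, which is measured by $w_k$.

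\begin{lemma}\label{lem:row}
For every direction and every $k$, there is a smooth function $w_k\ge0$ such that $2tx-y_k-w_k\in\cK_{4n}$ and
\begin{equation}\label{eq:row}
D_kx\le2x-w_k'+(5n+1)\frac{w_k}{t},\qquad t>0.
\end{equation}
Moreover, for $z>0$ the resolvent $R=(zI+A)^{-1}$ satisfies $|D_kR|\le2R$.
\end{lemma}
\begin{proof}
Delete row and column $k$ of $A$. Let $R^\circ(z)$ and $X^\circ(t)$ be the resolvent and the exponential of the resulting matrix, bordered with zeros in row and column $k$. They do not depend on the rates of row $k$. Set $\phi_k=1$ and
\[
\begin{gathered}
\phi_l=\sum_mR^\circ_{lm}p_{mk}\quad(l\ne k),\qquad g=I_{kj}+\sum_lp_{kl}R^\circ_{lj},\\
\psi=z+v_k+\sum_{l\ne k}p_{kl}(1-\phi_l).
\end{gathered}
\]
Since the row sums of the reduced matrix are at least $p_{mk}$, we have $0\le\phi_l\le1$. Block inversion gives
\begin{equation}\label{eq:block}
R_{ij}=R^\circ_{ij}+\frac{\phi_ig}{\psi},\qquad R_{ik}=\frac{\phi_i}{\psi},\qquad R_{kj}=\frac g\psi .
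\end{equation}
As $|D_kg|\le g$ and $|D_k\psi|\le\psi$, the last statement of the lemma follows.

Let $\omega_0$ and $\omega_l$ be the values of $1+\delta_\theta\in[0,2]$ for $\theta=v_k$ and $\theta=p_{kl}$, respectively, and put
\[
\chi=\psi+D_k\psi=z+\omega_0v_k+\sum_{l\ne k}\omega_lp_{kl}(1-\phi_l).
\]
Differentiating \eqref{eq:block}, we find
\begin{equation}\label{eq:DR}
D_kR_{ij}=R_{ik}(g+D_kg)-\chi R_{ik}R_{kj}.
\end{equation}
We now invert the Laplace transforms. The first term on the right equals
\[
2R_{ij}-2R^\circ_{ij}-R_{ik}(g-D_kg),
\]
and $g-D_kg$ is a nonnegative combination of $1$ and of entries of $R^\circ$. So this term is the transform of a function that is at most $2x$.

For the second term, write $y=y_k\in\cK_{2n}$, whose transform is $R_{ik}R_{kj}$, and note that $y(0)=0$. Let
\[
\nu(s)=\sum_{l,m}\omega_lp_{kl}X^\circ_{lm}(s)p_{mk},\qquad\nu_1(s)=s\nu(s),\qquad\nu_2(s)=s^2\nu(s).
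\]
The transform of $\nu$ is $\sum_l\omega_lp_{kl}\phi_l$, so that $\int_0^\infty\nu\le\sum_l\omega_lp_{kl}$. Therefore $\chi R_{ik}R_{kj}$ is the transform of a function that is at least
\begin{equation}\label{eq:jump}
y'(t)+\int_0^t\nu(s)\bigl(y(t)-y(t-s)\bigr)\,ds.
\end{equation}
Use $y(t)\ge(r/t)y(t)$ and Lemma \ref{lem:cone}(c), with $r=t-s$, to obtain
\[
y(t)-y(t-s)\ge\Bigl(s-\frac{s^2}t\Bigr)y'(t-s)-(4n+1)\frac st\,y(t-s).
\]
We have $\nu_1*y'=(\nu_1*y)'$ and $\nu_2*y'=\nu_2'*y$. Moreover, $\nu_2'\le n\nu_1$ by Lemma \ref{lem:cone}(a), since $\nu\in\cK_{n-1}$ (and $\nu=0$ if $n=1$). Thus \eqref{eq:jump} is at least
\[
y'+(\nu_1*y)'-(5n+1)\frac{\nu_1*y}{t}.
\]
This proves \eqref{eq:row} with $w_k=y+\nu_1*y$.

Finally, with primes denoting derivatives in $z$, the transform of $w_k$ is $\chi'R_{ik}R_{kj}$, and that of $tx$ is $-R_{ij}'$. By \eqref{eq:block}, the transform of $2tx-y-w_k$ is
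\[
-2(R^\circ_{ij})'-2\phi_i'R_{kj}-2R_{ik}g'-R_{ik}R_{kj}\sum_{l\ne k}(2-\omega_l)p_{kl}\phi_l' .
\]
Since $-(R^\circ)'=(R^\circ)^2$, this is a nonnegative combination of products of at most four entries of $R$ and $R^\circ$. By Lemma \ref{lem:cone}(b), it is the transform of an element of $\cK_{4n}$.
\end{proof}

Summing over the rows gives the comparison theorem.

\begin{theorem}\label{thm:comp}
Let $A\in\mathbb R^{n\times n}$ be an M-matrix with triplet representation. For every direction and every $t\ge0$,
\begin{equation}\label{eq:inf}
\bigl|D\,e^{-tA}\bigr|\le\bigl(10n^2I+(2n-1)tA\bigr)e^{-tA}.
\end{equation}
If the triplet of $\wt A$ is $\varepsilon$-close to that of $A$, then \eqref{eq:main} holds for all $t\ge0$.
\end{theorem}
\begin{proof}
Let $w=\sum_kw_k$. By \eqref{eq:sumy} and Lemma \ref{lem:row}, the function $q=(2n-1)tx-w$ belongs to $\cK_{4n}$. Hence $q'\le(5n+1)q/t$, and summing \eqref{eq:row} gives
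\[
\begin{aligned}
Dx&\le2nx-(2n-1)(tx)'+q'+(5n+1)\frac wt\\
&\le2nx-(2n-1)(x+tx')+(5n+1)(2n-1)x\\
&=(10n^2-3n)x-(2n-1)tx'.
\end{aligned}
\]
The same bound holds for the opposite direction, which proves \eqref{eq:inf}.

Let $A(s)$ be the path joining $A$ and $\wt A$. By \eqref{eq:inf}, every entry of
\[
e^{-10n^2s}\exp\bigl(-te^{(2n-1)s}A(s)\bigr)
\]
is nonincreasing in $s$. Comparing $s=0$ with $s=\varepsilon$, and rescaling $t$, gives the upper bound in \eqref{eq:main}. The lower bound follows by exchanging $A$ and $\wt A$.
\end{proof}

\begin{remark}\rm\label{rem:sharp}
Take $\bu=\ones$, $p_{i,i+1}=\alpha$, $p_{i+1,i}=\beta$ and $\bv=\beta\be_1$, with all the other rates zero. Then $\det A=\beta^n$, and $n-1$ eigenvalues tend to $\alpha$ as $\beta\to0$. So the smallest eigenvalue is asymptotic to $\beta^n/\alpha^{n-1}$. Let $\wt A$ correspond to $e^{\varepsilon}\alpha$ and $e^{-\varepsilon}\beta$. Letting $t\to\infty$ and then $\beta\to0$ shows that a bound $e^{-t\wt A}\le Ce^{-t\gamma A}$, valid for all $t$ and $\beta$, requires $\gamma\le e^{-(2n-1)\varepsilon}$, even if $C$ depends on $A$. For this value of $\gamma$, the entry $(1,n)$ as $t\to0$ shows that $C\ge e^{2n(n-1)\varepsilon}$.
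\end{remark}

For a positive entry $x=(e^{-tA})_{ij}$, define its condition number with respect to the rates, and its logarithmic size, by
\begin{equation}\label{eq:L}
\cond_{ij}=\sum_\theta\Bigl|\frac\theta x\frac{\partial x}{\partial\theta}\Bigr|,\qquad L=\log\frac{u_i}{u_jx}\ge0 .
\end{equation}

\begin{corollary}\label{cor:cond}
Let $\eta=(tAe^{-tA})_{ij}/(e^{-tA})_{ij}$. Then
\[
|\eta|\le\cond_{ij}\le10n^2+(2n-1)\eta\le14n^2(3+L).
\]
\end{corollary}
\begin{proof}
The number $\cond_{ij}$ is the maximum of $|Dx|/x$ over all directions. The direction $\delta_\theta\equiv1$ gives the first inequality, and \eqref{eq:inf} gives the second. Since $x(s)\le1$ for all $s$, Lemma \ref{lem:cone}(d) yields $\eta\le6(n+1)(2+L)$. Finally, $6(n+1)(2n-1)\le\frac{27}2n^2$.
\end{proof}

Thus the sensitivity to all the rates is governed by the sensitivity to the single parameter $t$. The term $L$ is needed already for $n=1$, where $\cond_{11}=L$.

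\section{Well-conditioned functions of an M-matrix}\label{sec:fun}

In this section $f$ is holomorphic in the open right half plane and real on $(0,\infty)$, so that $f(A)$ is a real matrix for every nonsingular M-matrix $A$. Let $\kappa_n(f)\in[0,\infty]$ be the least $\kappa$ such that
\begin{equation}\label{eq:kappa}
|f(\wt A)|\le e^{\kappa\varepsilon}|f(A)|
\end{equation}
for all $\varepsilon>0$ and all nonsingular M-matrices $A,\wt A$ of size $n$ with $\varepsilon$-close triplets. The condition is symmetric in $A$ and $\wt A$. It prevents an entry from changing sign along the path from $A$ to $\wt A$, so it is equivalent to $|f(\wt A)-f(A)|\le(e^{\kappa\varepsilon}-1)|f(A)|$. Let $\sigma_k(f)\in[0,\infty]$ be the least $\sigma$ such that $|zf^{(k+1)}(z)|\le\sigma|f^{(k)}(z)|$ for all $z>0$.

Recall that $f$ is \emph{completely monotone} if $(-1)^kf^{(k)}\ge0$ on $(0,\infty)$ for all $k\ge0$. It is a \emph{Bernstein function} if $f\ge0$ and $f'$ is completely monotone. These properties are equivalent, respectively, to
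\begin{equation}\label{eq:rep}
f(z)=c+\int e^{-tz}\mu(dt),\qquad f(z)=c+\beta z+\int(1-e^{-tz})\mu(dt),
\end{equation}
where $c,\beta\ge0$ and $\mu$ is a positive measure on $(0,\infty)$ \cite[Thms. 1.4 and 3.2]{ssv}.

\begin{theorem}\label{thm:class}
Let $f$ be as above.
\begin{itemize}
\item[(a)] If $f$ is completely monotone or a Bernstein function, then for every $n$
\[
\sigma_{n-1}(f)\le\kappa_n(f)\le54n^2\bigl(1+\sigma_{n-1}(f)\bigr).
\]
\item[(b)] The numbers $\kappa_n(f)$ are all finite if and only if $f$ or $-f$ is completely monotone or a Bernstein function, and $\sigma_k(f)<\infty$ for every $k\ge0$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $J$ be the upper shift matrix of size $n$, and let $A$ have the triplet $(pJ,\ones,z\ones)$, with $p,z>0$. This matrix is bidiagonal, and the formula of divided differences gives
\begin{equation}\label{eq:jordan}
\lim_{p\to0}\frac{f(A)_{1,k+1}}{(-p)^k}=\frac{f^{(k)}(z)}{k!},\qquad0\le k\le n-1.
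\end{equation}
Replacing $z$ by $e^{\pm\varepsilon}z$ in \eqref{eq:kappa}, we obtain $|f^{(k)}(e^{\pm\varepsilon}z)|\le e^{\kappa_n(f)\varepsilon}|f^{(k)}(z)|$. Hence $\sigma_k(f)\le\kappa_n(f)$ for $k\le n-1$. This holds for any $f$.

\emph{Upper bound.} Since $\kappa_1(f)=\sigma_0(f)$, let $n\ge2$. Fix any finite $\sigma>\sigma_{n-1}(f)$. By \eqref{eq:rep},
\[
\Phi(z):=|f^{(n-1)}(z)|=\int_{[0,\infty)}e^{-tz}\mu_1(dt),
\]
where $\mu_1(dt)=t^{n-1}\mu(dt)$, with an additional mass $\beta$ at $0$ if $f$ is a Bernstein function and $n=2$.

The measure $\mu_1$ is doubling, by a standard Tauberian argument. Given $T>0$, take $z=2\sigma/T$. From $\int te^{-tz}\mu_1(dt)\le\sigma\Phi(z)/z$ we get $\int_{t>T}e^{-tz}\mu_1(dt)\le\Phi(z)/2$, so that $\Phi(z)\le2\mu_1([0,T])$. Therefore
\[
\mu_1([0,2T])\le e^{4\sigma}\Phi(z)\le\Theta\,\mu_1([0,T]),\qquad\Theta=e^{1+4\sigma}.
\]
Integrating over level sets, we deduce that for every nonincreasing $h\ge0$
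\begin{equation}\label{eq:doubling}
\int h(t/2)\,\mu_1(dt)\le\Theta\int h(t)\,\mu_1(dt).
\end{equation}

Consider the entry $(i,j)$, with $i\ne j$ in the Bernstein case, and let $x(t)=(e^{-tA})_{ij}$. Then
\[
F:=|f(A)_{ij}|=F_0+\int x\,d\mu ,
\]
where $F_0=cI_{ij}$ or $F_0=\beta p_{ij}$. If $x\equiv0$, then $F$ vanishes along the whole path, so assume $x\ne0$. The function $h(t)=x(t)/t^{n-1}$ is nonincreasing, and $\int h\,d\mu_1\le F$; for a possible mass at $0$, note that $h(0+)=p_{ij}$ when $n=2$ and $i\ne j$.

Put $\Lambda(t)=\log(h(t/2)/h(t))\ge0$. Then $x(\frac n{n+1}t)\le e^{\Lambda(t)}x(t)$, so \eqref{eq:inf} and Lemma \ref{lem:cone}(d) give
\[
|Dx(t)|\le\bigl(10n^2+\tfrac{27}2n^2(2+\Lambda(t))\bigr)x(t).
\]
From the inequality $\Lambda\le\log\Theta-1+e^\Lambda/\Theta$ and from \eqref{eq:doubling},
\[
\int\Lambda x\,d\mu\le4\sigma F+\frac1\Theta\int h(t/2)\,\mu_1(dt)\le(1+4\sigma)F.
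\]
We may differentiate under the integral sign. Indeed, $x$ and $Dx$ decay exponentially, uniformly along the path, and they are $O(t)$ as $t\to0$ when $i\ne j$. Since $|DF_0|\le F_0$, we obtain
\[
|DF|\le\bigl(10n^2+\tfrac{27}2n^2(3+4\sigma)\bigr)F\le54n^2(1+\sigma)F.
\]
Integration along the path gives \eqref{eq:kappa} for this entry.

It remains to treat the diagonal in the Bernstein case. We have
\[
f(A)\ones=c\ones+\beta\bv+\int\Bigl(\int_0^te^{-sA}\bv\,ds\Bigr)\mu(dt)\ge0 .
\]
By \eqref{eq:main} and a change of variable,
\[
\int_0^te^{-s\wt A}ds\le e^{(10n^2+2n-1)\varepsilon}\int_0^te^{-sA}ds .
\]
Hence $f(\wt A)\ones\le e^{12n^2\varepsilon}f(A)\ones$. Since $f(A)_{ii}=(f(A)\ones)_i+\sum_{j\ne i}|f(A)_{ij}|$, the diagonal satisfies \eqref{eq:kappa} too. Letting $\sigma\to\sigma_{n-1}(f)$ proves (a).

\emph{Characterization.} Sufficiency in (b) follows from (a). Conversely, assume that all $\kappa_n(f)$ are finite. Then all $\sigma_k(f)$ are finite by the lower bound. The case $n=1$ shows that $f$ is identically zero or has no positive zeros, so we may assume $f>0$.

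For $n\ge2$, consider the triplets with $\bu=\ones$, $\bv>0$ and $p_{ij}>0$ for $i\ne j$. They form a connected set, and any two of them are $\varepsilon$-close for some $\varepsilon$. By \eqref{eq:kappa}, each entry of $f(A)$ is either identically zero on this set or of constant sign. The set is invariant under permutation similarities. So there is $s_n\in\{1,-1\}$ such that $s_nf(A)_{ij}\ge0$ on it for all $i\ne j$.

As in Varga's argument \cite{varga}, we pass by continuity to the bidiagonal matrices in \eqref{eq:jordan}. This gives $s_n(-1)^kf^{(k)}\ge0$ for $1\le k\le n-1$. One of the two signs occurs for infinitely many $n$. If it is $+1$, then $f$ is completely monotone. If it is $-1$, then $f$ is a Bernstein function.
\end{proof}

\begin{remark}\rm
If $f(0+)$ is finite and we set $f(0)=f(0+)$, then \eqref{eq:kappa} extends to singular M-matrices with a triplet, with the same constant. The triplets $(P,\bu,\bv+z\bu)$ and $(\wt P,\bu,\wt\bv+z\bu)$ are $\varepsilon$-close. Moreover, $f(A+zI)\to f(A)$ as $z\to0+$, because the zero eigenvalue is semisimple \cite[Section 2.2]{bimm}.
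\end{remark}

\begin{remark}\rm
All $\kappa_n(f)$ are finite for the following functions.
\begin{itemize}
\item The powers $z^\alpha$ with $\alpha\le1$, and $\log(1+z)$. Here finiteness also follows from the bound for the inverse.
\item The Laplace transforms of nonnegative nonincreasing functions, since $z^{k+1}|f^{(k)}(z)|$ is then nondecreasing and $\sigma_k(f)\le k+1$. Examples are $(1-e^{-z})/z$ and the other functions $\varphi_\ell(-z)$, $\ell\ge1$, of exponential integrators.
\item The Mittag-Leffler functions $E_\alpha(-z)$, $0<\alpha<1$. They are entire and completely monotone \cite{pollard}, and their $k$th derivative is asymptotic to a nonzero multiple of $z^{-k-1}$.
\end{itemize}
On the other hand, $e^{-z}$, $1-e^{-z}$, $e^{-\sqrt z}$, $\log z$ and $z^{3/2}$ are excluded. The answer may depend on the size: for $f(z)=z+1-e^{-z}$ we have $\kappa_2(f)<\infty$ and $\kappa_3(f)=\infty$.
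\end{remark}

\section{A triplet version of scaling and squaring}\label{sec:alg}

Corollary \ref{cor:cond} shows that stiffness does not affect the accuracy with which the rates determine $e^{-tA}$. We now show that it need not affect the computation either. Algorithm \ref{alg:exp} adds an absorbing state, so that all iterates are stochastic, and performs one backward Euler step by the GTH algorithm. Then it squares the result and restores the row sums after each product. Squaring stochastic matrices is an old device for stiff chains \cite{am}, and rescaling the rows is an obvious safeguard. Our contribution is the analysis.

\begin{algorithm}
\footnotesize
\textbf{Input:} A triplet $(P,\bu,\bv)$ of $A\in\mathbb R^{n\times n}$, and $t>0$.

\textbf{Output:} An approximation $\wh X(t)$ of $e^{-tA}$.

Set $k=\lceil2\log_2(1/\ur)\rceil$, $h=2^{-k}$, $\Delta=\diag(\bu)$\;
Set $P_+=t\left[\begin{smallmatrix}\Delta^{-1}P\Delta&\Delta^{-1}\bv\\0&0\end{smallmatrix}\right]$, of size $n+1$\;
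Compute by the GTH algorithm the inverse $Y$ of the M-matrix with triplet $(hP_+,\ones,\ones)$\;
Divide each row of $Y$ by its sum\;
\For{$\ell=1,\ldots,k$}{
$Y\gets Y^2$\;
divide each row of $Y$ by its sum\;
}
$\wh X(t)=\Delta\,Y_{1:n,1:n}\,\Delta^{-1}$.
\caption{\footnotesize Computing $e^{-tA}$ from a triplet}\label{alg:exp}
\end{algorithm}

The algorithm only adds, multiplies and divides nonnegative numbers. It takes $(2k+O(1))(n+1)^3$ operations for any $A$ and $t$. We use the standard model of floating point arithmetic, without underflow or overflow.

\begin{theorem}\label{thm:alg}
There are absolute constants $c_0,C>0$ with the following properties.
\begin{itemize}
\item[(a)] Let $A$ be any M-matrix with triplet representation. The zero entries of $e^{-tA}$ are computed exactly. If $x=(e^{-tA})_{ij}>0$, $L$ is as in \eqref{eq:L}, and $n^{12}k^4(1+L)\ur\le c_0$, then
\[
|\wh X(t)_{ij}-x|\le Cn^8k^2(1+L)\,\ur\,x .
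\]
\item[(b)] Let $A$ be nonsingular, let $f$ be as in \eqref{eq:rep}, and assume that $\kappa=1+\kappa_n(f)$ satisfies $n^{12}k^4\kappa\,\ur\le c_0$. Then
\[
\Bigl|\int\bigl(\wh X(t)-e^{-tA}\bigr)_{ij}\,\mu(dt)\Bigr|\le Cn^7k^2\kappa\,\ur\,|f(A)_{ij}|
\]
for all $i,j$ if $f$ is completely monotone, and for $i\ne j$ if $f$ is a Bernstein function.
\end{itemize}
\end{theorem}

Part (b) says that the computed exponentials, inserted in \eqref{eq:rep}, preserve the accuracy allowed by Theorem \ref{thm:class}, however small the entry is. It does not account for the error of a quadrature rule. We have not tried to optimize the powers of $n$ and $k$.

\section{Error analysis}\label{sec:err}

The letter $C$ denotes absolute constants. We write $X=X'e^{\pm\gamma}$ if $e^{-\gamma}X'\le X\le e^{\gamma}X'$. In Sections \ref{sec:one} and \ref{sec:acc}, $A$ stands for the matrix with triplet $(P_+,\ones,0)$, and $n$ for its size. Set
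\[
S_\ell=(I+2^\ell hA)^{-1},\qquad U=S_0,\qquad T_\ell=U^{2^\ell},\qquad Z_\ell=2^{-\ell}\sum_{s=1}^{2^\ell}U^s .
\]
These matrices are stochastic and commute. The exact iterates are the $T_\ell$. Their tiny entries can be ill conditioned, so we measure the error at step $\ell$ against the resolvent $S_\ell$.

\subsection{Propagation of one error}\label{sec:one}

The matrix $U^s$ is an average of $e^{-\tau hA}$ over a gamma distribution of $\tau$. So \eqref{eq:yao} gives $h\,\partial_hU^s\le(n-1)U^s$, that is,
\begin{equation}\label{eq:dyao}
s(U^{s+1}-U^s)\le(n-1)U^s,\qquad s\ge1.
\end{equation}
Summing $sU^{s+1}-(s-1)U^s\le nU^s$, we obtain $sU^s\le n(U+\cdots+U^s)$. The case $s=1$ of \eqref{eq:dyao}, with step $2^\ell h$, gives $S_\ell^2\le nS_\ell$.

For $\ell'<\ell$ we have the resolvent identity
\begin{equation}\label{eq:res}
S_\ell=(1-2^{\ell'-\ell})S_\ell S_{\ell'}+2^{\ell'-\ell}S_{\ell'} .
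\end{equation}
It implies $S_{\ell-1}\le2S_\ell$. For $\ell'=0$, it also gives $S_\ell=2^{-\ell}\sum_{s\ge1}(1-2^{-\ell})^{s-1}U^s$. Consequently,
\begin{equation}\label{eq:env}
Z_\ell\le3S_\ell,\qquad T_\ell\le nZ_\ell,\qquad U^s\le4nZ_\ell\le12nS_\ell\quad(2^{\ell-2}\le s\le2^\ell).
\end{equation}

To first order, an error $E$ made at step $\ell'$ becomes, at step $\ell$,
\[
\cL_{\ell'\ell}(E)=\sum_{a+b=2^{\ell-\ell'}-1}T_{\ell'}^aE\,T_{\ell'}^b .
\]
The sum has $2^{\ell-\ell'}$ terms. Nevertheless, it stays small if $E$ preserves the row sums.

\begin{lemma}\label{lem:prop}
Let $0\le\ell'<\ell\le k$. If $E\ones=0$ and $|E|\le\gamma S_{\ell'}$, then $|\cL_{\ell'\ell}(E)|\le Cn^4k\gamma\,S_\ell$.
\end{lemma}
\begin{proof}
Write $N=2^{\ell'}$, $M=2^\ell=2mN$, $H=Mh$, and
\[
T=T_{\ell'},\qquad S=S_{\ell'},\qquad Z=Z_{\ell'},\qquad K=S_\ell=(I+HA)^{-1}.
\]
Let $\|X\|$ be the least $c$ such that $K|X|\le cK$. This quantity is subadditive and submultiplicative. By \eqref{eq:res} and $K^2\le nK$,
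\[
\|U^s\|\le4\quad(0\le s\le M),\qquad\|S\|\le2,\qquad\|K\|\le n .
\]
If $m\le2$, then $|\cL_{\ell'\ell}(E)|\le4\gamma T^{2m-1}S\le Cn\gamma K$ by \eqref{eq:env}. So let $m\ge4$. We need two estimates.

First, set $q=M/4\ge2$. By \eqref{eq:dyao}, $HAU^q=M(U^{q-1}-U^q)\ge-8nU^{q-1}$. Hence $|HAU^q|\le HAU^q+16nU^{q-1}$. Also, $KHAU^q=(I-K)U^q\le12nK$. Using $U^s=U^{s-q}U^q$ and \eqref{eq:env}, we conclude that
\begin{equation}\label{eq:smooth}
\|HAU^q\|\le Cn,\qquad|HAU^s|\le Cn^2K\quad(M/2\le s\le M).
\end{equation}

Second, let $G=EK$. The hypotheses on $E$ say that $E=\gamma DB$ for some direction, where $B=I-S$ has a triplet with $\bu=\ones$ and $\bv=0$. For $R=(zI+B)^{-1}$ we have $\gamma D_rR=-R\be_r\be_r^\top ER$. Summing the last statement of Lemma \ref{lem:row} over the rows $r$ gives $R|ER|\le2n\gamma R$. Choose $z=1/(2m-1)$, so that
\[
RS=(2m-1)K,\qquad R=\Bigl(1-\frac1{2m}\Bigr)\bigl(I+(2m-1)K\bigr)\ge\frac12(I+mK).
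\]
Multiplying $R|ER|\le2n\gamma R$ by $S$ on the right, we get
\begin{equation}\label{eq:static}
(I+mK)|G|\le4n\gamma K .
\end{equation}

Now consider the terms $T^aET^b$, where $a+b=2m-1$, with $a<m$. Here we write $E=G(I+HA)$. By \eqref{eq:env},
\[
\sum_{a<m}T^a\le I+n\sum_{a=1}^{2m}T^{a-1}Z=I+2mnZ_\ell\le6n(I+mK),
\]
and $|(I+HA)T^b|\le|(I+HA)U^q|\,4nZ_\ell$. By \eqref{eq:static} and \eqref{eq:smooth}, these terms contribute at most $Cn^4\gamma K$.

In the remaining terms $b<m$ and $T^a\le12nK$. From $2m(I-T)=HAZ$ and $KHA=I-K$ we obtain
\[
E=G+2m\,G(I-T)+E(I-K)(I-Z).
\]
We treat the three summands separately, using $K|G|\le(4n\gamma/m)K$. The first contributes at most $12nK|G|\sum_{b<m}T^b\le Cn^2\gamma K$.

By summation by parts, the second contributes
\[
2m\Bigl(T^{2m-1}G-T^mGT^m+\sum_{b=1}^{m-1}(I-T)T^{2m-1-b}GT^b\Bigr).
\]
By \eqref{eq:smooth}, $|(I-T)T^a|\le Cn^2K/m$ for $m\le a<2m$. So this contribution is at most $Cn^3\gamma K$ in modulus.

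The third contributes at most $12nK|E|(I+K)W$, where $W=\sum_{b<m}|(I-Z)T^b|$. By \eqref{eq:dyao}, $|U^{s+1}-U^s|\le U^s-U^{s+1}+2nU^s/s$ for $s\ge1$. Therefore
\[
W\le I+Z+\sum_{s=N}^{mN-1}|U^{s+1}-U^s|\le I+Z+U^N+2n\sum_{s=N}^{mN-1}\frac{U^s}s ,
\]
and $\|W\|\le Cn(1+\log m)\le Cnk$. Since $\|E\|\le2\gamma$, this contribution is at most $Cn^3k\gamma K$.
\end{proof}

\subsection{Accumulation of the errors}\label{sec:acc}

Let $Y_\ell$ be the matrix computed at step $\ell$. Let $\wh T_\ell$ be the stochastic matrix obtained by dividing its rows exactly by their sums. The GTH algorithm computes the inverse with relative errors $O(n^3\ur)$ in each entry \cite{axy1}. The rounding errors in forming $hP_+$ add only $O(n\ur)$, by the perturbation bound for the inverse. The computed row sums are $1+O(n\ur)$ after each rescaling, whatever the previous errors. Since all operands are nonnegative, it follows that
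\begin{equation}\label{eq:round}
Y_\ell=\wh T_\ell\,e^{\pm Cn\ur},\qquad\wh T_0=T_0\,e^{\pm Cn^3\ur},\qquad\wh T_\ell=\wh T_{\ell-1}^2\,e^{\pm Cn\ur}.
\end{equation}

\begin{lemma}\label{lem:acc}
There is an absolute constant $C_0$ such that, if $n^{12}k^4\ur$ is below a suitable absolute constant, then
\[
|\wh T_\ell-T_\ell|\le\delta S_\ell,\qquad\delta=C_0n^7k^2\ur,\qquad0\le\ell\le k.
\]
\end{lemma}
\begin{proof}
Put $F_\ell=\wh T_\ell-T_\ell$, $E_0=F_0$, and $E_\ell=F_{\ell-1}^2+(\wh T_\ell-\wh T_{\ell-1}^2)$ for $\ell\ge1$. Then $E_\ell\ones=0$ and
\[
F_\ell=T_{\ell-1}F_{\ell-1}+F_{\ell-1}T_{\ell-1}+E_\ell,\qquad\hbox{so that}\qquad F_\ell=E_\ell+\sum_{\ell'<\ell}\cL_{\ell'\ell}(E_{\ell'}).
\]
No term has been neglected here. We argue by induction, starting from $|E_0|\le Cn^3\ur S_0$.

Suppose that the bound holds at the steps before $\ell$, and that $n\delta\le1$. For $1\le\ell'\le\ell$ we have $S_{\ell'-1}^2\le2nS_{\ell'}$. Hence, by \eqref{eq:env},
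\[
|F_{\ell'-1}^2|\le2n\delta^2S_{\ell'},\qquad\wh T_{\ell'-1}^2\le T_{\ell'}+(6n+1)\delta S_{\ell'-1}^2\le CnS_{\ell'} .
\]
By \eqref{eq:round}, $|E_{\ell'}|\le C(n\delta^2+n^3\ur)S_{\ell'}$ for all $\ell'\le\ell$. Lemma \ref{lem:prop} now gives
\[
|F_\ell|\le C_1n^4k^2(n\delta^2+n^3\ur)S_\ell ,
\]
with $C_1$ independent of $C_0$. Choose $C_0=2C_1$. The hypothesis ensures that $n\delta\le1$ and $C_1n^5k^2\delta\le1/2$, so that $|F_\ell|\le\delta S_\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alg}}

We return to the original meaning of $A$ and $n$. The iterates have the zero pattern of the resolvent, which is that of the exponential. This proves the statement on zero entries.

We treat (a) and (b) together. In case (a), let $\mu$ be the unit mass at $t$ and $y(s)=(e^{-stA})_{ij}$. In case (b), let $y(s)=|f(sA)_{ij}|$. In both cases
\[
y(s)=y_0(s)+\int(e^{-stA})_{ij}\,\mu(dt),
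\]
with $y_0\ge0$ affine in $s$. We claim that
\begin{equation}\label{eq:reg}
|y(s)-y(1)|\le\bigl(e^{\Lambda|\log s|}-1\bigr)y(1),\qquad s>0,
\end{equation}
where $\Lambda=\lceil12(n+1)(2+L)\rceil$ in case (a), and $\Lambda=\lceil\kappa\rceil$ in case (b).

In case (b), this follows from \eqref{eq:kappa}. In case (a), put $g(w)=2-\log y(e^w)$ and $b=6(n+1)$. Lemma \ref{lem:cone}(a) and (d) give $-n\le g'\le bg$. Hence $|g(w)-g(0)|\le2b\,g(0)|w|$ for $w\le1/b$, which proves \eqref{eq:reg} in this range. For $w>1/b$, it suffices to note that $0\le y(e^w)\le e^{nw}y(1)$ and $e^{\Lambda w}\ge2$.

If $c_0$ is small enough, then $\Lambda\delta\le1$, $h\Lambda^2\le1$, and there is $\ell\in[0,k]$ such that $r=2^{k-\ell}$ satisfies $4\Lambda\le r<8\Lambda$. We use Lemma \ref{lem:acc} at step $\ell$, and the elementary bound for the remaining squarings. By \eqref{eq:round},
\begin{equation}\label{eq:last}
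Y_k=\wh T_\ell^{\,r}\,e^{\pm Cn\Lambda\ur},\qquad|\wh T_\ell^{\,r}-T_k|\le\sum_{p=1}^r\binom rp\delta^pS_\ell^pT_\ell^{r-p}.
\end{equation}

The leading $n\times n$ block of $S_\ell^pT_\ell^{r-p}$ is the expectation $\EE\,e^{-\xi_ptA}$. Here $\xi_p$ is the sum of two independent gamma variables, one with shape $p$ and scale $1/r$, the other with shape $(r-p)2^\ell$ and scale $h$. Its law does not depend on $t$. If $\Gamma_a$ is a gamma variable with shape $a$ and mean $1$, then for integers $0\le m\le a/2$
\begin{equation}\label{eq:gamma}
\EE\,\Gamma_a^{\pm m}\le(1-m/a)^{-m}\le e^{2m^2/a}.
\end{equation}

From $\xi^\Lambda\le e^{\Lambda(\xi-1)}$ we get
\[
\EE\,\xi_p^\Lambda\le e^{-\Lambda}(1-\Lambda/r)^{-p}(1-h\Lambda)^{-1/h}\le2^pe^{h\Lambda^2}.
\]
If $p\le r/2$, we keep only the second summand of $\xi_p$, and \eqref{eq:gamma} gives $\EE\,\xi_p^{-\Lambda}\le(1-p/r)^{-\Lambda}e^{4h\Lambda^2}\le Ce^p$. If $p>r/2\ge2\Lambda$, we keep only the first, and $\EE\,\xi_p^{-\Lambda}\le(r/p)^\Lambda2^\Lambda\le2^p$. Thus \eqref{eq:reg} implies $\EE\,y(\xi_p)\le Ce^py(1)$. Integrating \eqref{eq:last}, we find
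\[
\int\bigl|\wh T_\ell^{\,r}-T_k\bigr|_{ij}\,\mu(dt)\le C\bigl((1+e\delta)^r-1\bigr)y(1)\le C\Lambda\delta\,y(1).
\]

It remains to bound the truncation error. We have $\xi_0=\Gamma_{1/h}$, and $y_0$ is affine, so that
\[
\int\bigl((T_k)_{ij}-(e^{-tA})_{ij}\bigr)\mu(dt)=\EE\,y(\xi_0)-y(1).
\]
Let $m=\lfloor h^{-1/2}\rfloor\ge\Lambda$. By convexity, $e^{\Lambda|\log s|}-1\le(\Lambda/m)(s^m+s^{-m})$. So \eqref{eq:reg} and \eqref{eq:gamma} bound the modulus of this error by $C(\Lambda/m)y(1)\le C\Lambda\ur\,y(1)$.

Adding the factor $e^{\pm Cn\Lambda\ur}$ in \eqref{eq:last} and the rounding errors of the final diagonal scaling, the total error is at most $C\Lambda\delta\,y(1)$. This is the bound stated in both (a) and (b). \qed

\section{Conclusions}\label{sec:conc}

The insensitivity to conditioning that triplets provide for the inverse and the square root holds, in every size, for exactly two families of functions. Up to sign, they are the completely monotone and the Bernstein functions whose derivatives of all orders, including order zero, are well conditioned as scalar functions. The exponential lies outside these families, but it loses only a factor that is logarithmic in the entry being computed. Stiffness affects neither this bound nor the cost and the error bound of Algorithm \ref{alg:exp}.

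Some issues remain open. We do not know the best factor in Theorem \ref{thm:class}(a), nor whether $10n^2$ can be replaced by $2n(n-1)$ in \eqref{eq:main}. The powers of $n$ in Theorem \ref{thm:alg} make it an asymptotic statement, and we have not performed numerical experiments. Finally, a complete algorithm for a general well-conditioned function requires a positive quadrature rule for \eqref{eq:rep}, which we have not analyzed.

\end{document}
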